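\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Optimal-order Wasserstein quantisation by curved prefixes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Gw\'o\'zd\'z recently showed that, for $d\ge2$, all prefixes of a digital
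sequence in $[0,1]^d$ approximate Lebesgue measure at the optimal $W_\infty$
rate $N^{-1/d}$. We ask whether one sequence can do the same for all smooth
densities at once when the length of the prefix varies in space: given a
density $f$, keep $x_n$ if $n\le Nf(x_n)$. For densities that are bounded below
and lie in a H\"older ball of order $\alpha$, we prove that the best possible
worst-case error has exact order
\[
N^{-\min\{1/d,\ \alpha/(d+\alpha)\}}.
\]
This holds for all $d\ge2$, all $\alpha>0$ and every $W_p$ with
$1\le p\le\infty$, with one sequence for all $N$ and no logarithmic factors. The
optimal quantisation rate is therefore attainable if and only if
$\alpha\ge d/(d-1)$. The digital sequence itself misses it even for affine
densities. A scrambled version attains the sharp order whenever
$(d,\alpha)\ne(2,2)$, and an explicit sequence built from quadratic phases
attains it in the remaining case.
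\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 11K38, 11K31, 65C05.\\
\textbf{Keywords.} Wasserstein distance, transport partitions, digital sequences, ordered dithering, H\"older densities.

\section{Introduction}

\subsection{Curved prefixes}
Let $Q=[0,1]^d$ with $d\ge2$, and put $b=2^d$. Write $a_0,a_1,\dots$ for the
base-$b$ digits of $n-1$, and $\varepsilon_j(a)$ for the coefficient of
$2^{j-1}$ in the binary expansion of $a$. The \emph{digital sequence} $(\xi_n)$
has coordinates
\[
\xi_n^{(j)}=\sum_{i\ge0}\varepsilon_j(a_i)\,2^{-i-1}\qquad(1\le j\le d).
\]
Answering a question of Steinerberger \cite[Problem 47]{Ste}, Gw\'o\'zd\'z
\cite{Gwo} proved that the empirical measure of $\xi_1,\dots,\xi_N$ is within
$W_\infty$ distance $6\sqrt d\,N^{-1/d}$ of Lebesgue measure for every $N$.

A sequence with good prefixes can produce any constant intensity of points. To
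produce a variable intensity, it is natural to use a long prefix where many
points are wanted and a short one elsewhere. For a sequence $(x_n)\subset Q$ and
a positive probability density $f$, we define the \emph{curved prefix} and its
empirical measure by
\[
I_N(f):=\{n\ge1:\ n\le Nf(x_n)\},\qquad
\mu_{N,f}:=\frac1{\#I_N(f)}\sum_{n\in I_N(f)}\delta_{x_n}.
\]
The choice $f\equiv1$ gives the ordinary prefix. No point is ever moved, the
sets $I_N(f)$ increase with $N$, and the decision about $x_n$ uses a single
value of $f$. This is the selection rule of ordered dithering. In fact, for
$d=2$ the digital sequence is Bayer's dither ordering \cite{Bay}, up to the order
in which the four quadrants are visited.

Our question is the following. \emph{How smooth must the densities be for one
sequence to have all its curved prefixes at distance $O(N^{-1/d})$ from their
targets?}

We identify densities with measures and write $f(E)=\int_Ef$. For $1\le
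p\le\infty$, the distance $W_p(\mu,\nu)$ is the infimum of the $L^p$ norm of
$|x-y|$ over couplings of $\mu$ and $\nu$. It increases with $p$. If
$\alpha=a+\beta$ with an integer $a\ge0$ and $0<\beta\le1$, let $\|f\|_\alpha$
be the maximum of the sup norms of the partial derivatives of order at most $a$
and the $\beta$-H\"older seminorms of those of order $a$. Thus $\alpha=1$ means
Lipschitz and $\alpha=2$ means $C^{1,1}$. For $M\ge2$ we set
\[
\F(\alpha,M):=\Bigl\{f:\ f(Q)=1,\ f\ge\frac1M,\ \|f\|_\alpha\le M\Bigr\},
\qquad
\gamma:=\min\Bigl\{\frac1d,\ \frac{\alpha}{d+\alpha}\Bigr\}.
\]
For $f\in\F(\alpha,M)$ and $N\ge M$, the set $I_N(f)$ is finite and nonempty.

Let $\D_\ell$ denote the family of half-open dyadic cubes of side $2^{-\ell}$ in
$[0,1)^d$. Our main construction is a randomisation of $(\xi_n)$.

\begin{definition}[Scrambled digital sequence]\label{def:scr}
Assign all positive integers to the cube of level $0$. Given the assignment at
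level $\ell$, list the integers assigned to each $C\in\D_\ell$ in increasing
order and cut the list into consecutive \emph{groups} of $b$. Send the members of
each group to the $b$ children of $C$ by a uniformly random bijection, drawn
independently for all groups and levels. Let $C_\ell(n)$ be the cube that
receives $n$ at level $\ell$, and let $x_n$ be the point common to the closures
of these cubes.
\end{definition}

\noindent If the member in position $a+1$ of each group is always sent to the
child with label $(\varepsilon_1(a),\dots,\varepsilon_d(a))$, we recover
$(\xi_n)$.

\subsection{Main results}

\begin{theorem}[Sharp rate for curved prefixes]\label{thm:main}
Let $d\ge2$, $\alpha>0$ and $M\ge2$. There are a sequence $(x_n)\subset Q$ and a
constant $A$ such that
\begin{equation}\label{eq:upper}
W_\infty(\mu_{N,f},f)\le A\,N^{-\gamma}
\qquad\text{for all }N\ge M\text{ and all }f\in\F(\alpha,M).
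\end{equation}
Conversely, there is $c=c(d,\alpha)>0$ such that every sequence in $Q$ satisfies
\begin{equation}\label{eq:lower}
\sup_{f\in\F(\alpha,M)}W_1(\mu_{N,f},f)\ge c\,N^{-\gamma}\qquad\text{for all }N\ge M.
\end{equation}
\end{theorem}

The upper bound comes from two constructions.

\begin{theorem}[Optimal sequences]\label{thm:constr}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(d,\alpha)\ne(2,2)$. Almost surely, the scrambled digital
sequence satisfies \eqref{eq:upper} for every $M$, with $A$ depending on $M$ and
on the realisation.
\item[(b)] Let $d=\alpha=2$. The explicit sequence of Definition \ref{def:bent}
satisfies \eqref{eq:upper} with $A=A(M)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Smoothness threshold]\label{cor:thr}
Let $1\le p\le\infty$. There is a sequence with
$W_p(\mu_{N,f},f)=O(N^{-1/d})$, uniformly in $N\ge M$ and $f\in\F(\alpha,M)$, if
and only if $\alpha\ge d/(d-1)$.
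\end{corollary}
\begin{proof}
We have $W_1\le W_p\le W_\infty$, and $\gamma=1/d$ exactly when
$\alpha\ge d/(d-1)$.
\end{proof}

\begin{corollary}[Transport partitions]\label{cor:part}
Suppose that \eqref{eq:upper} holds. For each such $N$ and $f$, the cube has a
Borel partition $(E_n)_{n\in I_N(f)}$, up to a null set, with
$f(E_n)=1/\#I_N(f)$ and $E_n\subset B(x_n,2AN^{-\gamma})$.
\end{corollary}
\begin{proof}
Take a coupling whose displacements are less than $2AN^{-\gamma}$. The balls in
the statement cut $Q$ into finitely many pieces. Since $f$ has no atoms, each
piece can be divided among the indices $n$ in the amounts that the coupling
prescribes.
\end{proof}

Below the threshold, the failure can be seen on a single density.

\begin{proposition}[Obstruction]\label{prop:obs}
If $\alpha<d/(d-1)$, then for every sequence in $Q$ there is $f\in\F(\alpha,2)$
with $\limsup_{N\to\infty}N^{1/d}\,W_1(\mu_{N,f},f)=\infty$.
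\end{proposition}

The original digital sequence is optimal for $\alpha\le1$, but it gains nothing
from further smoothness.

\begin{proposition}[Saturation of the digital sequence]\label{prop:sat}
The sequence $(\xi_n)$ satisfies \eqref{eq:upper} when $\alpha\le1$. There is
$c=c(d)>0$ such that, for infinitely many $N$, some affine density $f$ with
$f\ge1/2$ and $\|f\|_1\le2$ has $W_\infty(\mu_{N,f},f)\ge cN^{-1/(d+1)}$.
\end{proposition}

\begin{remark}[Dependence on $M$]
The sequence in Theorem \ref{thm:constr}(a) does not depend on $M$. For $d\ge3$,
one sequence therefore attains the rate $N^{-1/d}$ for \emph{every} positive
density with $\|f\|_{d/(d-1)}<\infty$. For $d=2$ the same is true of the positive
densities with $\|f\|_\alpha<\infty$ for some $\alpha>2$. At the endpoint
$d=\alpha=2$ our sequence does depend on $M$, and we do not determine whether
this can be avoided.
\end{remark}

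\subsection{Related work}
For ordinary prefixes on the torus, Brown and Steinerberger \cite{BS} obtained
the optimal $W_2$ rate for badly approximable Kronecker sequences, and Borda and
Giannoni \cite{BG} extended this to all finite $p$. The case $p=\infty$ on the
cube is \cite{Gwo}. In dimension one, where our threshold $d/(d-1)$ becomes
infinite, even $f\equiv1$ is obstructed \cite{Gra}. Independent samples from a
single density lose a power of $\log N$ in $W_\infty$; see \cite{GTS} and the
references there.

Comparing the rank of a point with a target intensity is common in computer
graphics \cite{Bay,KCDL}. It is also a form of acceptance--rejection sampling,
in which $n/N$ replaces the auxiliary uniform variable. The closest rigorous
work that we know is due to Zhu and Dick \cite{ZD}, who measure the error by star
discrepancy. They prove the upper bound $N^{-1/(d+1)}$ for nets and
pseudo-convex densities, and the lower bound $N^{-2/(d+2)}$ over concave
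densities. They note that the bounds of Stute \cite{Stu} and Beck \cite{Bec} for
convex sets approach the latter up to logarithms. Bounds of this kind are too
weak for $W_\infty$ at the scale $N^{-1/d}$, which calls for control of cubes of
all sizes. We know of no earlier sharp Wasserstein rate for this selection rule.

Several of our tools are classical. Lemma \ref{lem:crit} is the dyadic matching
scheme of \cite{AKT}, in the form used in \cite{GTS}. Definition \ref{def:scr}
is a variant of Owen's scrambling \cite{Owe} in which the permutation is redrawn
for each group. Chaining over regions below H\"older graphs follows Dudley
\cite{Dud}. The use of curvature in lattice point counts goes back to van der
Corput and Hlawka \cite{Hla}. The lower bound uses bumps that the points cannot
detect, as in Bakhvalov \cite{Bak} and Schmidt \cite{Sch}.

\subsection{Proof strategy}
Section \ref{sec:scr} reduces the transport bound to counts in dyadic cubes. For
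the scrambled sequence, small cubes are controlled by the exact counts that it
shares with $(\xi_n)$. Large cubes are controlled by a martingale inequality and
chaining. When $d=\alpha=2$, all scales of the chain contribute equally and a
logarithm appears. Section \ref{sec:plane} avoids it by adding a large quadratic
term to a linear ordering of a grid. Every admissible threshold then becomes a
uniformly convex phase, and exponential sums give errors that are summable over
the scales. Appendix \ref{app:lower} contains the lower bounds, and Appendix
\ref{app:sat} treats the digital sequence.

The constants implicit in $\lesssim$, $\simeq$ and $O(\cdot)$ may depend on $d$,
$\alpha$ and $M$. We write $|E|$ for Lebesgue measure. Since $W_\infty\le\sqrt
d$, it is enough to prove \eqref{eq:upper} for large $N$.

\section{Curved prefixes of the scrambled sequence}\label{sec:scr}

\subsection{A dyadic criterion for \texorpdfstring{$W_\infty$}{Winfty}}
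We use the following result of Garc\'ia Trillos and Slep\v{c}ev
\cite[Theorem 1.2]{GTS}, rescaled. If two densities on a cube of side $s$ have
the same mass and take values in $[1/(2M),2M]$, then
\begin{equation}\label{eq:GTS}
W_\infty(g_1,g_2)\lesssim s\,\|g_1-g_2\|_{L^\infty}.
\end{equation}
For a sequence in $[0,1)^d$ and a density $f$, put
\[
D(C):=\#\{n\in I_N(f):x_n\in C\}-Nf(C),\qquad D_\ell:=\max_{C\in\D_\ell}|D(C)|.
\]

\begin{lemma}[Dyadic counts control transport]\label{lem:crit}
Let $1/M\le f\le M$, $N\ge M$ and $L=\lfloor\log_bN\rfloor$. Then
\[
W_\infty(\mu_{N,f},f)\lesssim r:=2^{-L}+\frac1N\sum_{\ell=0}^L2^{\ell(d-1)}D_\ell .
\]
\end{lemma}

\begin{proof}
Write $\mu=\mu_{N,f}$. We may assume $r\le1/(8M)$, so that $\#I_N(f)=N+D(Q)\ge
N/2$. For $C\in\D_\ell$,
\begin{equation}\label{eq:rel}
\frac{\mu(C)}{f(C)}-1=\frac1{\#I_N(f)}\Bigl(\frac{D(C)}{f(C)}-D(Q)\Bigr).
\end{equation}
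As $D_0\le b^\ell D_\ell$, the modulus of this quantity is at most
$\eta_\ell:=4Mb^\ell D_\ell/N$. Note that
$\sum_{\ell\le L}2^{-\ell}\eta_\ell\le4Mr$.

Let $K$ be the largest integer with $2^K\le1/(8Mr)$. Then $0\le K\le L$, and
$\eta_\ell\le1/2$ for $\ell\le K$. For these $\ell$, the densities
\[
f_\ell:=\sum_{C\in\D_\ell}\frac{\mu(C)}{f(C)}\,f\,\one_C
\]
take values in $[1/(2M),2M]$, and $f_0=f$. For $\ell<K$, the densities $f_\ell$
and $f_{\ell+1}$ give equal mass to each cube of $\D_\ell$. Applying
\eqref{eq:GTS} in each such cube gives
$W_\infty(f_\ell,f_{\ell+1})\lesssim2^{-\ell}(\eta_\ell+\eta_{\ell+1})$. Finally,
$f_K$ and $\mu$ give equal mass to each cube of $\D_K$, so
$W_\infty(f_K,\mu)\le\sqrt d\,2^{-K}\lesssim r$. The triangle inequality
completes the proof.
\end{proof}

\subsection{Dyadic counts}
Let $\G_\ell$ be the $\sigma$-algebra generated by the assignments in Definition
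\ref{def:scr} up to level $\ell$. Given $\G_\ell$, the point $x_n$ is uniform on
$C_\ell(n)$. In particular, almost surely $x_n\in C_\ell(n)$ for all $n$ and
$\ell$.

By induction on $\ell$, each cube of $\D_\ell$ receives exactly one integer from
each block $(qb^\ell,(q+1)b^\ell]$, $q\ge0$. Indeed, if this holds at level
$\ell$, then each group consists of the integers that its cube receives from one
block of length $b^{\ell+1}$. Consequently
\begin{equation}\label{eq:bal}
\bigl|\#\{n\le t:\ x_n\in C\}-t|C|\bigr|\le1
\qquad\text{for all dyadic $C$ and real $t\ge0$}.
\end{equation}
The same holds for $(\xi_n)$, as observed in \cite{Gwo}.

\begin{lemma}[Rough densities and small cubes]\label{lem:rough}
Suppose that \eqref{eq:bal} holds and let $f\in\F(\alpha,M)$. Then
\begin{equation}\label{eq:small}
D_\ell\lesssim1+N2^{-\ell(d+\min\{\alpha,1\})}.
\end{equation}
If $\alpha\le1$, the sequence satisfies \eqref{eq:upper}.
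\end{lemma}

\begin{proof}
The number of selected points in $C$ lies between the counts in \eqref{eq:bal}
for $t=N\inf_Cf$ and $t=N\sup_Cf$. This proves \eqref{eq:small}. For
$\alpha\le1$, choose $k$ with $2^k\simeq N^{1/(d+\alpha)}$. Then
$D_\ell\lesssim1$ for $\ell\ge k$, and subdivision gives $D_\ell\lesssim
b^{k-\ell}$ for $\ell<k$. Lemma \ref{lem:crit} bounds the distance by a constant
times $N^{-1/d}+b^k/N\lesssim N^{-\gamma}$.
\end{proof}

\subsection{Concentration}
The scrambled points are dependent, but at each level the dependence is confined
to groups of size $b$. This is enough for a Bernstein inequality.

\begin{lemma}[Concentration of counts]\label{lem:conc}
Let $E_1,E_2,\dots\subset Q$ be Borel sets, all but finitely many of them empty,
and let $Z=\sum_n\one_{E_n}(x_n)$. Put $p_{n,\ell}=\Prob(x_n\in E_n\mid\G_\ell)$.
If $\sum_np_{n,k}(1-p_{n,k})\le v$ almost surely for a constant $v>0$, then
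\[
\Prob\Bigl(\bigl|Z-\E[Z\mid\G_k]\bigr|>4\sqrt{bvu}+4bu\Bigr)\le2e^{-u}\qquad(u>0).
\]
\end{lemma}

\begin{proof}
Let $|t|\le1/(4b)$ and $h(p)=tp+4bt^2p(1-p)$, so that $|h'|\le2|t|$ on $[0,1]$.
Condition on $\G_\ell$ and fix a group at level $\ell$. With sums over its $b$
members, put
\[
\Delta_n=p_{n,\ell+1}-p_{n,\ell},\qquad
X=\sum_n\bigl(h(p_{n,\ell+1})-h(p_{n,\ell})\bigr).
\]
The $\Delta_n$ have mean zero, and $|X|\le2|t|\sum_n|\Delta_n|\le1/2$. Hence
\[
\E X=-4bt^2\sum_n\E\Delta_n^2,\qquad \E X^2\le4bt^2\sum_n\E\Delta_n^2,
\qquad \E e^X\le1+\E X+\E X^2\le1.
\]
Since $p_{n,\ell+1}$ depends only on $C_{\ell+1}(n)$, different groups are
conditionally independent. So $\exp\sum_nh(p_{n,\ell})$ is a bounded
supermartingale in $\ell$. Its limit is $e^{tZ}$, because
$p_{n,\ell}\to\one_{E_n}(x_n)$ almost surely. It follows that
\[
\E\exp\bigl(t(Z-\E[Z\mid\G_k])\bigr)\le e^{4bt^2v}.
\]
Apply Markov's inequality with $|t|=\min\{1/(4b),\sqrt{u/(4bv)}\}$.
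\end{proof}

\subsection{Proof of the scrambling theorem}

\begin{proof}[Proof of Theorem \ref{thm:constr}(a)]
By Lemma \ref{lem:rough} we may assume $\alpha>1$. It suffices to treat one
integer $M$. For large $N$, let
\[
k=\lfloor\log_2N^{1/(2d)}\rfloor,\qquad J=\lfloor\log_2N^\gamma\rfloor .
\]
Since $1/(d+1)\le\gamma\le1/2$, we have $k\le J$ and
\begin{equation}\label{eq:scales}
b^k\le N^{1/2}\le N2^{-J}\simeq N^{1-\gamma},\qquad 2^{Jd/\alpha}\le N^{1-\gamma}.
\end{equation}
Fix $C\in\D_\ell$ with $\ell\le k$. For a bounded Borel function $g\ge0$ on $C$,
define
\[
Z(g)=\#\{n:\ x_n\in C,\ n\le Ng(x_n)\},\qquad Y(g)=Z(g)-\E[Z(g)\mid\G_k].
\]

\noindent\textit{Conditional means and variances.}
Summing over the cubes $C'\in\D_k$ contained in $C$ and using \eqref{eq:bal}, we
find
\begin{equation}\label{eq:mean}
\E[Z(g)\mid\G_k]=\sum_{C'}\frac1{|C'|}\int_{C'}\#\{n\le Ng(x):x_n\in C'\}\,dx
=N\int_Cg+O(b^k|C|).
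\end{equation}
Let $g$ be the restriction of a member of $\F(\alpha,M)$. Given $\G_k$, whether
$n$ is counted in $Z(g)$ is already decided unless $n$ lies between the infimum
and the supremum of $Ng$ on $C_k(n)$. By \eqref{eq:bal} and \eqref{eq:scales},
there are $O(N|C|2^{-k})$ undecided indices. Thus Lemma \ref{lem:conc} applies to
$Y(g)$ with $v\simeq N|C|2^{-k}$.

Next let $\|g-g'\|_{L^\infty}\le2^{1-j}$ with $j\le J$, and put
$g''=\max\{g,g'\}$. Both $Z(g'')-Z(g)$ and $Z(g'')-Z(g')$ are counts of the type
in Lemma \ref{lem:conc}. By \eqref{eq:mean} and \eqref{eq:scales}, their
conditional means are $O(N|C|2^{-j})$. So $Y(g)-Y(g')$ is a difference of two
variables to which the lemma applies with $v\simeq N|C|2^{-j}$.

\smallskip\noindent\textit{Nets.}
By the Kolmogorov--Tikhomirov theorem \cite{KT}, the unit ball of
$\|\cdot\|_\alpha$ can be covered by $\exp(O(\epsilon^{-d/\alpha}))$ sup-norm
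balls of radius $\epsilon$. After rescaling $C$ to $Q$, each
$f\in\F(\alpha,M)$ is the sum of a Taylor polynomial with bounded coefficients and
a remainder of H\"older norm $O(2^{-\ell\alpha})$. Hence, for $k\le j\le J$, the
restrictions of $\F(\alpha,M)$ to $C$ contain a $2^{-j}$-dense subset
$\mathcal N_j$ with
\[
\log\#\mathcal N_j\lesssim u_j:=\log N+|C|2^{jd/\alpha}.
\]
We apply Lemma \ref{lem:conc}, with $u$ a large constant multiple of the relevant
$u_j$, to the following variables:
\begin{itemize}
\item $Y(g)$ for $g\in\mathcal N_k$;
\item $Y(g)-Y(g')$ for $g\in\mathcal N_j$ and $g'\in\mathcal N_{j-1}$ with
$\|g-g'\|_{L^\infty}\le2^{2-j}$, where $k<j\le J$;
\item $Y(g\pm2^{-J})-Y(g)$ for $g\in\mathcal N_J$.
\end{itemize}
There are at most $2\sqrt N$ cubes $C$, so the total failure probability is
$O(N^{-2})$. By the Borel--Cantelli lemma, almost surely all these estimates hold
for all large $N$.

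\smallskip\noindent\textit{Chaining.}
Given $f\in\F(\alpha,M)$, choose $g_j\in\mathcal N_j$ within $2^{-j}$ of $f$ on
$C$. Then $Z(g_J-2^{-J})\le Z(f)\le Z(g_J+2^{-J})$. Telescoping and using
\eqref{eq:mean}, we obtain
\[
|D(C)|\lesssim N^{1-\gamma}|C|+\sum_{j=k}^J\Bigl(\sqrt{N|C|2^{-j}u_j}+u_j\Bigr).
\]
We claim that
\begin{equation}\label{eq:dudley}
\sqrt N\sum_{j=k}^J2^{j(d/\alpha-1)/2}\lesssim N^{1-\gamma}.
\end{equation}
If $\alpha<d$, the last term dominates and the claim follows from
\eqref{eq:scales}. If $\alpha>d$, the sum is bounded. If $\alpha=d\ge3$, the left
side is $O(\sqrt N\log N)$ while $\gamma\le1/3$. This is the only place where
$d=\alpha=2$ is excluded. From \eqref{eq:scales} and \eqref{eq:dudley},
\[
D_\ell\lesssim N^{1-\gamma}b^{-\ell}+\sqrt{Nb^{-\ell}2^{-k}\log N}+\log^2N
\qquad(\ell\le k).
\]

These levels contribute to the sum in Lemma \ref{lem:crit} at most a constant
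times
\[
N^{-\gamma}+N^{-(d+3)/(4d)}(\log N)^{3/2}+N^{-(d+1)/(2d)}\log^2N\lesssim N^{-\gamma}.
\]
By \eqref{eq:small}, the levels $k<\ell\le L$ contribute
$O(2^{L(d-1)}/N+4^{-k})=O(N^{-1/d})$. This proves \eqref{eq:upper}.
\end{proof}

\section{The planar endpoint}\label{sec:plane}

In this section $d=\alpha=2$. We write $e(u)=e^{2\pi iu}$ and
$\psi(u)=\{u\}-\frac12$, where $\{u\}$ is the fractional part. The symbol
$\|\cdot\|$ denotes the distance to $\Z$ or $\Z^2$. For $m\in\{1,2,4,\dots\}$,
let $G_m$ be the set of centres of the dyadic squares of side $1/m$. These grids
are pairwise disjoint.

\subsection{Bent grids}
Let $\theta=(2^{1/3},2^{2/3})$. Taking norms in the cubic field and using
transference \cite[Chapter V]{Cas}, one has
\begin{equation}\label{eq:dioph}
\|k\cdot\theta\|\gtrsim|k|^{-2}\quad(k\in\Z^2\setminus\{0\}),\qquad
\|j\theta\|\gtrsim j^{-1/2}\quad(j\ge1).
\end{equation}
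Thus the points $j\theta$, $0\le j\le2T$, are separated modulo $\Z^2$ by a
constant times $T^{-1/2}$. In particular,
\begin{equation}\label{eq:pack}
\#\{1\le j\le2T:\ \|j\theta\|\le r\}\lesssim Tr^2\qquad(T\ge1,\ r>0).
\end{equation}

We shall merge the grids by means of a smooth step. Let $v$ vanish outside
$[\frac2{15},\frac{32}{15}]$, equal $1$ at $\frac8{15}$, and be continuous and
linear on the two intervening intervals. Then $\int v=1$ and
$\sum_{q\in\Z}v(t/4^q)=1$ for $t>0$. The function $V(t)=\int_0^tv$ is $C^{1,1}$
and maps $[\frac2{15},\frac{32}{15}]$ bijectively onto $[0,1]$; let $V^{-1}$ be
the inverse. Integrating the last identity and removing the terms with $q<0$, we
get
\begin{equation}\label{eq:unity}
\sum_{m=1,2,4,\dots}m^2V(t/m^2)=t-\tfrac13\qquad(t\ge1).
\end{equation}

\begin{definition}[Bent grid sequence]\label{def:bent}
Let $\kappa=300M^4$. Give each $x\in G_m$ the time
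\[
\tau(x):=m^2\,V^{-1}\bigl(\{m\,\theta\cdot x+\kappa|x|^2\}\bigr).
\]
The sequence $(x_n)$ lists $\bigcup_mG_m$ in increasing order of $\tau$, with
ties broken lexicographically.
\end{definition}

\subsection{Sums with a convex phase}
Let $\phi\in C^{1,1}(Q)$ satisfy
\begin{equation}\label{eq:convex}
|\nabla\phi|\le\Lambda,\qquad \mathrm{Id}\le D^2\phi\le\Lambda\,\mathrm{Id}\quad\text{a.e.}
\end{equation}
In this subsection, constants may depend on $\Lambda$. Fix $m$, put
$\lambda=m^{2/3}$, and define
\[
\Sigma(R):=\sum_{x\in G_m\cap R}\psi\bigl(m\,\theta\cdot x+\phi(x)\bigr).
\]
We use the Erd\H{o}s--Tur\'an inequality in the following form \cite{Vaa}: for
weights $a_x\ge0$, real numbers $u_x$ and an integer $H\ge1$,
\begin{equation}\label{eq:ET}
\Bigl|\sum_xa_x\psi(u_x)\Bigr|\lesssim\frac1H\sum_xa_x+\sum_{j=1}^H\frac1j\Bigl|\sum_xa_xe(ju_x)\Bigr|.
\end{equation}

\begin{lemma}[Small rectangles]\label{lem:rect}
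If $R\subset Q$ is an axis-parallel rectangle with sides at most $w$, where
$w\ge1/m$, then $|\Sigma(R)|\lesssim(mw)^{4/5}+(w\lambda)^2$.
\end{lemma}

\begin{proof}
Replace $R$ by the union of the grid cells whose centres it contains. It then has
at most $h\simeq mw$ cells along each side. Let $c=\inf_R\phi$, and let
$\Sigma_0$ be the sum obtained by replacing $\phi$ with $c$.

The $j$th exponential sum for $\Sigma_0$ is a product of two geometric sums, so
it is $O(\prod_{i=1,2}\min\{h,\|j\theta_i\|^{-1}\})$. Consider $T\le j<2T$, and
let $\delta$ be a small constant times $T^{-1/2}$. By separation, each pair of
values $(\lfloor\|j\theta_1\|/\delta\rfloor,\lfloor\|j\theta_2\|/\delta\rfloor)$
occurs $O(1)$ times, and $(0,0)$ does not occur. Also
$\|j\theta_i\|\gtrsim T^{-2}$ by \eqref{eq:dioph}. Therefore
\[
\frac1T\sum_{T\le j<2T}\ \prod_{i=1,2}\min\{h,\|j\theta_i\|^{-1}\}
\lesssim\log^2(2T)+\min\{h,T^2\}\,T^{-1/2}\log(2T).
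\]
Summing over dyadic $T$ in \eqref{eq:ET} with $H=h^2$ gives
$|\Sigma_0|\lesssim h^{3/4}\log(2h)\lesssim h^{4/5}$.

For real $u$ and $t\ge c$, we have
$\psi(u+t)-\psi(u+c)=t-c-\#\{l\in\Z:c<l-u\le t\}$. Hence $\Sigma(R)-\Sigma_0$
equals $\sum_{x\in G_m\cap R}(\phi(x)-c)$ minus the number of points of a
translate of
\[
\Gamma=\{(k/m,\ l-k\cdot\theta):k\in\Z^2,\ l\in\Z\}
\]
in the solid $\{(x,t):x\in R,\ c<t\le\phi(x)\}$. The lattice $\Gamma$ has
covolume $m^{-2}=\lambda^{-3}$. Its nonzero vectors have length
$\gtrsim1/\lambda$: this is clear if $k=0$ or $|k|\ge m^{1/3}$, and follows from
\eqref{eq:dioph} otherwise. By Minkowski's second theorem, $\Gamma$ has a
fundamental domain of diameter $O(1/\lambda)$. The boundary of the solid can be
covered by $O(1+(w\lambda)^2)$ balls of radius $1/\lambda$. So the count is
$m^2\int_R(\phi-c)+O(1+(w\lambda)^2)$. The sum $\sum_x(\phi(x)-c)$ has the same
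main term, with error $O(mw^2)$, and $mw^2\le(w\lambda)^2$.
\end{proof}

The next estimate is the core of the endpoint. What matters is that the factor
$\Omega_m(s)$ has a bounded sum over the dyadic scales $1/m\le s\le1$.

\begin{proposition}[Summable errors in dyadic squares]\label{prop:sum}
Let $C$ be a dyadic square of side $s\ge1/m$, and put $\sigma=sm^{1/3}$. Then
\[
|\Sigma(C)|\lesssim ms\,\Omega_m(s),\qquad
\Omega_m(s):=s+(ms)^{-1/5}+\min\{\sigma,\sigma^{-1/5}\}.
\]
\end{proposition}

\begin{proof}
For $\sigma\le1$ this is Lemma \ref{lem:rect} with $w=s$. Let $\sigma>1$. We may
assume that $m$ is large. Put
\[
w=\tfrac18\,m^{-1/3}\sigma^{-1/5}.
\]
Since $1<\sigma\le m^{1/3}$, we have $m^{-1/2}\le\frac18m^{-2/5}\le w\le s/8$.

\smallskip\noindent\textit{Step 1: smoothing.}
Take the indicator of the concentric square at distance $2w$ from $\partial C$,
and convolve it with a smooth probability density of scale $w$ supported in
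$[-w,w]^2$. The resulting function $\chi$ satisfies $|D^i\chi|\lesssim w^{-i}$
for $i\le3$. It is supported in the closed concentric square $C'$ at distance $w$
from $\partial C$. Moreover, $\chi$ is an average of indicators of squares $R$
such that $C\setminus R$ splits into $O(s/w)$ rectangles with sides at most $w$.
By Lemma \ref{lem:rect}, replacing $\one_C$ with $\chi$ changes $\Sigma(C)$ by at
most a constant times
\[
\frac sw\bigl((mw)^{4/5}+(w\lambda)^2\bigr)
=ms\bigl((mw)^{-1/5}+wm^{1/3}\bigr)\lesssim ms\,\sigma^{-1/5}.
\]

Mollify $\phi$ with a nonnegative even kernel of radius $m^{-1/2}$. On $C'$, the
result $\tilde\phi$ satisfies \eqref{eq:convex}, as well as
$|D^3\tilde\phi|\lesssim m^{1/2}$ and $|\tilde\phi-\phi|\le\eta\lesssim1/m$.
Since $\psi(u+t)\le\psi(u)+t$ for $t\ge0$,
\[
\psi(u+\tilde\phi+\eta)-2\eta\le\psi(u+\phi)\le\psi(u+\tilde\phi-\eta)+2\eta.
\]
Thus \eqref{eq:ET} with $H=m$ gives
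\begin{equation}\label{eq:reduce}
|\Sigma(C)|\lesssim ms\,\sigma^{-1/5}+ms^2+\sum_{j=1}^m\frac{|S_j|}j,\qquad
S_j:=\sum_{x\in G_m}\chi(x)\,e\bigl(jm\,\theta\cdot x+j\tilde\phi(x)\bigr).
\end{equation}

\noindent\textit{Step 2: localisation.}
Fix a dyadic $T\le m$ and consider $T\le j<2T$. Put $\rho=\min\{w,T^{-1/2}\}\ge
m^{-1/2}$. Use a smooth partition of unity to write $\chi=\sum_z\chi_z$, where
$z$ runs over a $\rho$-separated subset of $C'$. Here $\chi_z$ is supported in
$C'$ within distance $O(\rho)$ of $z$, and $|D^i\chi_z|\lesssim\rho^{-i}$ for
$i\le3$. The amplitude
\[
a(x)=\chi_z(x)\,e\bigl(j\tilde\phi(x)-j\nabla\tilde\phi(z)\cdot x\bigr)
\]
satisfies $|D^ia|\lesssim\rho^{-i}$ for $i\le2$, and
$|D^3a|\lesssim(m/T)^{1/2}\rho^{-3}$. The remaining phase is linear, with
frequency
\[
\omega_{j,z}=j\theta+j\nabla\tilde\phi(z)/m
\]
per grid step. Sum by parts zero, two or three times in the coordinate in which
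$\omega_{j,z}$ is farther from an integer. This bounds the contribution of $z$ to
$S_j$ by a constant times
\begin{equation}\label{eq:packet}
(m\rho)^2\min\{u^{-2},\ (m/T)^{1/2}u^{-3}\},\qquad u=1+m\rho\|\omega_{j,z}\|.
\end{equation}

\noindent\textit{Step 3: counting resonances.}
For $u\ge1$, let $P(u)$ be the number of pairs $(j,z)$ with
$m\rho\|\omega_{j,z}\|\le u$. Fix $j$ first. By convexity, the vectors
$j\nabla\tilde\phi(z)/m$ are $T\rho/m$-separated. They lie in a bounded set,
there are $O((s/\rho)^2)$ of them, and $T\rho^2\le1$. So the number of admissible
$z$ is
\begin{equation}\label{eq:countz}
\lesssim\min\{u/(T\rho^2),\ s/\rho\}^2 .
\end{equation}

Let $\beta$ be the gradient of $\tilde\phi$ at the centre of $C$. If some $z$ is
admissible for $j$, then
\[
\|j\theta+j\beta/m\|\le B/m,\qquad\text{where }B=u/\rho+2\Lambda Ts.
\]
If $T\le\lambda$, this implies $\|j\theta\|\lesssim(B+T)/m$, and
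\eqref{eq:pack} allows $O(T(B+T)^2/m^2)$ values of $j$. If $T>\lambda$, split the
range of $j$ into $O(T/\lambda)$ intervals of length at most $\lambda$. The
difference $j'$ of two solutions in one interval satisfies
$\|j'\theta\|\lesssim(B+\lambda)/m$. By \eqref{eq:pack}, each interval contains
$O(1+\lambda(B+\lambda)^2/m^2)$ solutions. Recalling that $\lambda^3=m^2$, we
find in both cases that the number of $j$ is
\begin{equation}\label{eq:countj}
\lesssim\frac T{m^2}\Bigl(\min\{T,\lambda\}^2+\frac{u^2}{\rho^2}+T^2s^2\Bigr).
\end{equation}
Multiply \eqref{eq:countz} by \eqref{eq:countj}, and use
$\min\{x,y\}^2\le x^{3/2}y^{1/2}$ in the first term. This gives
\[
\frac{(m\rho)^2}T\,P(u)\lesssim
\min\{T,\lambda\}^2\Bigl(\frac u{T\rho}\Bigr)^{3/2}s^{1/2}+\frac{u^2s^2}{\rho^2}.
\]

\noindent\textit{Step 4: summation.}
Combining this with \eqref{eq:packet} and summing over dyadic $u\ge1$, we get
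\[
\sum_{T\le j<2T}\frac{|S_j|}j\lesssim
\frac{\min\{T,\lambda\}^2s^{1/2}}{(T\rho)^{3/2}}+\frac{s^2}{\rho^2}\log\frac{2m}T .
\]
Now sum over dyadic $T\le m$, using $1/\rho\le T^{1/2}+1/w$. The first terms are
dominated by those with $T\simeq\lambda$. Their sum is
\[
\lesssim s^{1/2}\bigl(\lambda^{5/4}+\lambda^{1/2}w^{-3/2}\bigr)
\lesssim s^{1/2}m^{5/6}\sigma^{3/10}=ms\,\sigma^{-1/5}.
\]
The second terms sum to $O(s^2m+s^2w^{-2}\log^2m)=O(ms^2)$, since
$w^{-2}\lesssim m^{4/5}$. Inserting these bounds in \eqref{eq:reduce} finishes the
proof.
\end{proof}

\subsection{Proof of the endpoint theorem}

\begin{proof}[Proof of Theorem \ref{thm:constr}(b)]
We first select points by time instead of rank. Let $N\ge2M$ be real, and let
$h\ge1/(2M)$ satisfy $\|h\|_2\le2M$. We claim that every dyadic square $C$ of
side $s\ge N^{-1/2}$ satisfies
\begin{equation}\label{eq:time}
\Bigl|\#\{n:\ x_n\in C,\ \tau(x_n)<Nh(x_n)\}-N\int_Ch\Bigr|\lesssim s\sqrt N\,\Omega_{\sqrt N}(s).
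\end{equation}
Put $F_m=V(Nh/m^2)$ and $g_m(x)=m\,\theta\cdot x+\kappa|x|^2$. For $x\in G_m$,
the condition $\tau(x)<Nh(x)$ is equivalent to $\{g_m(x)\}<F_m(x)$. As $0\le
F_m\le1$, its indicator equals
\[
F_m(x)+\psi\bigl(g_m(x)-F_m(x)\bigr)-\psi\bigl(g_m(x)\bigr).
\]
By \eqref{eq:unity}, it is enough to compare the count in each $G_m\cap C$ with
$m^2\int_CF_m$. There are three cases.

The grids with $m<1/s$ are disjoint subsets of $s\Z^2$. Together they have at
most one point in $C$, and the corresponding terms $m^2\int_CF_m$ sum to at most
$1/3$. Their total error is $O(1)$, which \eqref{eq:time} allows.

If $m\ge1/s$ and $m^2\notin[N/(5M),15MN]$, then $F_m$ is identically $0$ or
identically $1$, and there is no error.

The remaining $O(1)$ grids have $m\simeq\sqrt N$ and $N/m^2\le5M$. From
$|v|\le1$ and $|v'|\le5/2$, we get $|\nabla F_m|\lesssim1$ and
\[
\|D^2F_m\|_{\mathrm{op}}\le5M\cdot4M+\tfrac52(5M)^2\cdot8M^2\le2\kappa-1.
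\]
Hence both $\kappa|x|^2$ and $\kappa|x|^2-F_m$ satisfy \eqref{eq:convex} with
$\Lambda=\Lambda(M)$. Proposition \ref{prop:sum} bounds the two sums of $\psi$.
Also $\sum_{x\in G_m\cap C}F_m(x)=m^2\int_CF_m+O(ms^2)$. This proves
\eqref{eq:time}.

Taking $h\equiv1$ and $s=1$ shows that $t+O(\sqrt t)$ points have time less than
$t$. Therefore $|\tau(x_n)-n|\lesssim\sqrt n$. It follows that there is $B=B(M)$
such that, for $f\in\F(2,M)$ and $h_\pm=f\pm BN^{-1/2}$,
\[
\{n:\tau(x_n)<Nh_-(x_n)\}\subset I_N(f)\subset\{n:\tau(x_n)<Nh_+(x_n)\}.
\]
For large $N$, estimate \eqref{eq:time} applies to $h_\pm$. Passing from $h_\pm$
to $f$ costs $B\sqrt Ns^2$, which is absorbed in its right side. Thus
$D_\ell\lesssim2^{-\ell}\sqrt N\,\Omega_{\sqrt N}(2^{-\ell})$ for $\ell\le L$.
By Lemma \ref{lem:crit},
\[
W_\infty(\mu_{N,f},f)\lesssim N^{-1/2}\Bigl(1+\sum_{\ell=0}^L\Omega_{\sqrt N}(2^{-\ell})\Bigr)\lesssim N^{-1/2},
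\]
because each part of $\Omega$ gives a geometric series with bounded sum.
\end{proof}

\appendix
\section{The smoothness obstruction}\label{app:lower}

Fix an arbitrary sequence in $Q$. Given $N$, $f$ and $\epsilon$, call $n$
\emph{critical} if $|n-Nf(x_n)|\le N\epsilon$.

\begin{lemma}[An undetected perturbation]\label{lem:bump}
Let $K$ be a positive multiple of $6$, and suppose that at most $K^d/6$ indices
are critical. There is a smooth $h$ with
\[
\int_Qh=0,\qquad|h|\le\epsilon,\qquad\|h\|_\alpha\lesssim\epsilon K^\alpha,
\qquad\int_Qx^{(1)}h(x)\,dx\gtrsim\epsilon,
\]
such that $n-Nf(x_n)$ and $n-N(f+h)(x_n)$ have the same sign for every $n$. The
constants depend only on $d$ and $\alpha$.
\end{lemma}

\begin{proof}
Divide $Q$ into $K^d$ equal cubes. In each of the slabs $x^{(1)}\le1/3$ and
$x^{(1)}\ge2/3$, choose $K^d/6$ cubes whose interiors contain no point with a
critical index. Fix a nonzero smooth function with values in $[0,1]$ and compact
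support in $(0,1)^d$. Place a rescaled copy of it in each chosen cube, multiplied
by $-\epsilon$ in the first slab and by $\epsilon$ in the second. The sum $h$ has
the four displayed properties. For each $n$, either $h(x_n)=0$ or
$|n-Nf(x_n)|>N\epsilon\ge N|h(x_n)|$.
\end{proof}

If $f+h$ is positive, the lemma gives $\mu_{N,f}=\mu_{N,f+h}$. Testing against
the $1$-Lipschitz function $x^{(1)}$, we obtain
\begin{equation}\label{eq:two}
W_1(\mu_{N,f},f)+W_1(\mu_{N,f+h},f+h)\ge W_1(f,f+h)\gtrsim\epsilon .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bound is Theorem \ref{thm:constr}. For the lower bound, take
$f\equiv1$. Balls of radius $cN^{-1/d}$ around $x_1,\dots,x_N$ cover at most half
of $Q$ if $c$ is small, so $W_1(\mu_{N,1},1)\gtrsim N^{-1/d}$.

Next let $K$ be the least multiple of $6$ with $K^{d+\alpha}\ge N$, and put
$\epsilon=\delta K^{-\alpha}$. If $\delta=\delta(d,\alpha)$ is small, the number
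of critical indices is at most $2N\epsilon+1\le2\delta K^d+1\le K^d/6$, and the
function $1+h$ from Lemma \ref{lem:bump} belongs to $\F(\alpha,2)$. By
\eqref{eq:two}, one of the densities $1$ and $1+h$ has error
$\gtrsim N^{-\alpha/(d+\alpha)}$. The two bounds together give \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:obs}]
The set $X$ of densities with $\|f-1\|_\alpha<1/2$ is a Baire space contained in
$\F(\alpha,2)$. Say that $f$ has a \emph{tie at $N$} if $n=Nf(x_n)$ for some $n$.
Each such equation defines a closed nowhere dense set, so the densities with no
ties at any $N$ are dense in $X$. Near a density with no tie at $N$, the set
$I_N(\cdot)$ is constant and the $W_1$ error is continuous.

For an integer $A\ge2$, let $U_A$ be the interior of the set of $f\in X$ such
that $W_1(\mu_{N,f},f)>AN^{-1/d}$ for some $N\ge A$. By Baire's theorem, it
suffices to show that each $U_A$ is dense.

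Take $f\in X$ without ties, a small $\delta>0$ and a large integer $N_0$. Let $K$
be the least multiple of $6$ with $K^{d+\alpha}\ge N_0$, and put $\epsilon=\delta
K^{-\alpha}$. For $N_0\le N<2N_0$, only indices $n\le4N_0$ can be critical. As
$f\ge1/2$, each is critical for at most $1+8N_0\epsilon$ of these values of $N$.
So for some such $N$ there are at most $4+32\delta K^d\le K^d/6$ critical
indices. Lemma \ref{lem:bump} gives $h$ with $\|h\|_\alpha\lesssim\delta$, and
neither $f$ nor $f+h$ has a tie at $N$. By \eqref{eq:two}, one of them has error
$\gtrsim\delta N^{-\alpha/(d+\alpha)}$. Since $\alpha/(d+\alpha)<1/d$, that
density lies in $U_A$ when $N_0$ is large.
\end{proof}

\section{The digital sequence and affine densities}\label{app:sat}

\begin{proof}[Proof of Proposition \ref{prop:sat}]
The first assertion follows from Lemma \ref{lem:rough}. For the second, let
$k\ge3d+3$ be large, and define $N$ and $f$ by
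\[
N=b^k\bigl(2^{k-1}+\tfrac14\bigr),\qquad
Nf(x)=b^k\bigl(2^{k-2}+\tfrac14+2^{k-1}x^{(d)}\bigr).
\]
Then $f$ is a probability density with $\frac12\le f\le\frac32$ and slope at most
$1$. It tends to $\frac12+x^{(d)}$ as $k\to\infty$.

Write $n-1=qb^k+r$ with $0\le r<b^k$. Then $\xi_n=\xi_{r+1}+2^{-k}\xi_{q+1}$, and
$r$ determines the cube $C_r\in\D_k$ containing $\xi_n$. Let $a_0,\dots,a_{k-1}$
be the base-$b$ digits of $r$, and put $\iota=\varepsilon_d(a_{k-1})$. This bit
is both the first of the $dk$ binary digits of $r$ and the last binary digit of
the integer $2^k\xi_{r+1}^{(d)}$. So we can write
\[
2^k\xi_{r+1}^{(d)}=2p+\iota,\qquad \frac{r+1}{b^k}=\frac{\iota+u}2,
\qquad p\in\Z,\quad0<u\le1.
\]
With $q_0=2^{k-2}+p$ and $y_q=\xi_{q+1}^{(d)}\in[0,1)$, the selection rule
becomes
\[
q-q_0\le\tfrac14+\tfrac12(y_q-u).
\]
All $q<q_0$ are selected, and no $q>q_0$ is. The value $q_0$ is rejected exactly
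when $u>y_{q_0}+\frac12$. Since $Nf(C_r)=q_0+\frac12+\frac\iota2$, we have
\[
D(C_r)=\tfrac12-\tfrac\iota2-\one\{u>y_{q_0}+\tfrac12\}.
\]

Let $H_0=\{x^{(d)}<\frac14\}$ and $H_1=\{x^{(d)}\ge\frac34\}$. Choose $r$
uniformly subject to $C_r\subset H_i$, a condition on $a_0$ and $a_1$ only. Let
$U\in\{0,\dots,7\}$ be formed by the three binary digits of $r$ that follow
$\iota$. They belong to $a_{k-1}$ and $a_{k-2}$, and $U/8<u\le(U+1)/8$. Let
$Y=\lfloor8y_{q_0}\rfloor$. Its binary digits are those of $q_0$ in positions
$jd-1$ for $j=1,2,3$, counted from $0$. These agree with the digits of $p$ in the
same positions, which are $\varepsilon_d(a_{k-1-jd})$. Hence $U$ and $Y$ are
independent and uniform.

Rejection is certain if $U-Y\ge5$ and impossible if $U-Y\le3$. Its probability
therefore lies in $[\frac6{64},\frac{10}{64}]$. As $\iota$ has mean $\frac12$,
the mean of $D(C_r)$ lies in the same interval. The mean of $f$ tends to
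$\frac58$ on $H_0$ and to $\frac{11}8$ on $H_1$. Thus
\[
\frac{D(H_0)}{f(H_0)}-\frac{D(H_1)}{f(H_1)}
\ge\Bigl(\frac6{64}\cdot\frac85-\frac{10}{64}\cdot\frac8{11}-o(1)\Bigr)b^k\gtrsim b^k.
\]
The identity \eqref{eq:rel} also holds for $H_0$ and $H_1$. So one of these slabs
satisfies
\[
|\mu_{N,f}(H_i)-f(H_i)|\gtrsim b^k/N\simeq N^{-1/(d+1)}.
\]
A coupling with displacements at most $t$ carries mass at most $\frac32t$ across
the boundary of such a slab in either direction. Therefore
$W_\infty(\mu_{N,f},f)\gtrsim N^{-1/(d+1)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKT} M. Ajtai, J. Koml\'os and G. Tusn\'ady, On optimal matchings, \emph{Combinatorica} 4 (1984).
\bibitem{Bak} N. S. Bakhvalov, On the approximate calculation of multiple integrals, \emph{Vestnik Moskov. Univ.} (1959), in Russian.
\bibitem{Bay} B. E. Bayer, An optimum method for two-level rendition of continuous-tone pictures, \emph{IEEE International Conference on Communications} (1973).
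\bibitem{Bec} J. Beck, On the discrepancy of convex plane sets, \emph{Monatsh. Math.} 105 (1988).
\bibitem{BG} B. Borda and F. Giannoni, Equidistribution of number theoretic point sets in the torus and the sphere in Wasserstein metric and $L^2$ discrepancy, arXiv:2610.10881.
\bibitem{BS} L. Brown and S. Steinerberger, On the Wasserstein distance between classical sequences and the Lebesgue measure, \emph{Trans. Amer. Math. Soc.} 373 (2020).
\bibitem{Cas} J. W. S. Cassels, \emph{An Introduction to Diophantine Approximation}, Cambridge University Press, 1957.
\bibitem{Dud} R. M. Dudley, \emph{Uniform Central Limit Theorems}, Cambridge University Press, 1999.
\bibitem{GTS} N. Garc\'ia Trillos and D. Slep\v{c}ev, On the rate of convergence of empirical measures in $\infty$-transportation distance, \emph{Canad. J. Math.} 67 (2015); arXiv:1407.1157.
\bibitem{Gra} C. Graham, Irregularity of distribution in Wasserstein distance, \emph{J. Fourier Anal. Appl.} 26 (2020).
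\bibitem{Gwo} M. Gw\'o\'zd\'z, Uniform optimal-order Wasserstein quantisation, arXiv:2603.29600.
\bibitem{Hla} E. Hlawka, \"Uber Integrale auf konvexen K\"orpern I, \emph{Monatsh. Math.} 54 (1950).
\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{KCDL} J. Kopf, D. Cohen-Or, O. Deussen and D. Lischinski, Recursive Wang tiles for real-time blue noise, \emph{ACM Trans. Graph.} 25 (2006).
\bibitem{Owe} A. B. Owen, Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in \emph{Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing}, Springer, 1995.
\bibitem{Sch} W. M. Schmidt, Irregularities of distribution IX, \emph{Acta Arith.} 27 (1975).
\bibitem{Ste} S. Steinerberger, list of open problems, as cited in \cite{Gwo}.
\bibitem{Stu} W. Stute, Convergence rates for the isotrope discrepancy, \emph{Ann. Probab.} 5 (1977).
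\bibitem{Vaa} J. D. Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985).
\bibitem{ZD} H. Zhu and J. Dick, Discrepancy bounds for deterministic acceptance-rejection samplers, \emph{Electron. J. Stat.} 8 (2014); arXiv:1307.1185.
\end{thebibliography}

\end{document}
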